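# Tight Trade-Offs Between Prediction Size, Consistency, and Robustness for Online Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a short prediction is worth in online packing with $m$ resources. With $b\ll m$ bits, the optimal competitive ratio is $(1+o(1))\ln(m/b)$. Ratio $1+\epsilon$ takes $\Theta(m\log(1/\epsilon)+\log\log\theta)$ bits, where $\theta$ is the range of unit values, however many items or options there are. For untrusted predictions, we find the Pareto frontier between consistency and robustness to leading order, over *all* prediction models of size $b\ll m$ or $b\gg m$. In contrast, the exact optimal dual prices, which give ratio 2 for one knapsack, give only $(1+o(1))\ln m$.

## 1. Introduction

A learning-augmented algorithm is judged by its *consistency*, the competitive ratio under a correct prediction, and its *robustness*, the ratio under an arbitrary one (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). A third quantity matters as well: how much has to be predicted.

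Daneshvaramoli et al. (2025) showed that very little is needed for the online fractional knapsack problem. The *critical value*, the smallest unit value packed by the offline optimum, gives ratio 2. Mixing their algorithm with a worst-case one is nearly Pareto-optimal for that prediction.

Applications such as advertising, cloud allocation and routing involve many resources, and often many ways to serve a request. We study this general *online packing problem*. It includes multidimensional knapsack, multiple knapsack, AdWords and network revenue management.

**Table 1.** Summary of results. Here $\ell=\ln(m/b)$ and $b_0=\log(2+\log(m\theta))$. The theorems state the conditions on $b$, $\theta$ and $\epsilon$.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Ratio with exact duals and OPT | $\ln m+O(\ln\ln m)$ | $\ln m-O(\ln\ln m)$ |
| Ratio with $b\ll m$ bits | $\ell+O(\ln\ell)$ | $\ell-O(\ln\ell)$ |
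| Bits for ratio $1+\epsilon$ | $O(m\log\frac1\epsilon+\log\log\theta)$ | $\Omega(m\log\frac1\epsilon+\log\log\theta)$ |
| Same, memoryless, demand $\le W$ | $b_0+O(m\log\frac{\log W}\epsilon)$ | $\Omega(m\log\frac{\log W}\epsilon)$ |
| Consistency $\eta$, robustness $\gamma$, $b\ll m$ | $\frac{\ell}\eta+\frac{\ln(b\theta)}\gamma\le1-o(1)$ suffices | $\le 1+o(1)$ is necessary |
| Same, $b\gg m$ | $\frac1\eta+\frac{\ln(m\theta)}\gamma\le1-o(1)$ suffices | $\le 1+o(1)$ is necessary |

**Prior results.** The closest work falls into three groups. Appendix A.1 gives further background and credits the techniques we use.

The first group treats general packing with a predicted decision for every item (Thang & Dürr, 2021; Grigorescu et al., 2024). These predictions grow with the input.

The second group predicts one parameter per resource, for matching, flows and load balancing (Agrawal et al., 2018; Lattanzi et al., 2020; Lavastida et al., 2021; Cohen & Panigrahi, 2023). For general separable programs with $n$ items, Cummings et al. (2016) encode an approximately feasible, near-optimal solution in $O(m\log(nm/\epsilon))$ bits of regularized prices.

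The third group counts bits for particular problems, including knapsack (Böckenhauer et al., 2014) and integral matching (Dürr et al., 2016). For divisible unit-bid AdWords, Chowdhury (2026) proves a lower bound of $m\log\frac1\epsilon-O(m)$ and an upper bound of $2m\log\frac1\epsilon+m\log\log\frac m\epsilon+O(m)$.

To our knowledge, it was not known whether $O(m)$ bits give even a constant ratio for general packing, or what fewer bits can achieve. We therefore ask:

*What is the best consistency-robustness trade-off for online packing that **any** prediction of **$b$ bits** can support?*

**Contributions.**

▶ The direct analogue of the critical value fails. Exact dual prices, even together with the optimal value, leave a ratio of $\ln m-O(\ln\ln m)$ (Theorem 3.2).

▶ One algorithm, RP, attains the optimal ratio to leading order when $b\ll m$. It also attains ratio $1+\epsilon$ with the optimal number of bits up to a constant factor (Theorems 3.1 and 3.3). A memoryless version has predictions that are valid for every arrival order (Theorem 3.5).

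▶ The main tool is a *codebook lemma* (Lemma 3.4). Earlier upper bounds round an equilibrium and need the allocation to be stable under that rounding. We show that approximate equilibria occupy a large volume, with no stability assumption. One small set of price vectors then serves every instance.

▶ For untrusted predictions we obtain the three-way frontier in Table 1 (Theorem 4.2). Thus the near-optimality of mixing, observed by Daneshvaramoli et al. for one prediction and one knapsack, holds for general packing against every prediction model of the same size.

## 2. Problem Formulation and Preliminaries

**Online packing.** There are $m\ge2$ resources of capacity 1. Item $t$ is a finite set of *options* $(v,a)$, each with a value $v\ge0$ and a weight vector $a\in\mathbb R_+^m$. Let $\mathcal X_t$ be the convex hull of these options and $0$. When item $t$ arrives, the algorithm irrevocably picks $(v_t,a_t)\in\mathcal X_t$. It maximizes the profit $\sum_tv_t$, subject to every coordinate of the *load* $\sum_ta_t$ being at most 1. The number of items is unknown, and OPT denotes the offline optimum. Section 5 treats integral decisions.

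**Assumptions.** Every option has unit value in $[1,\theta]$, meaning $\|a\|_1\le v\le\theta\|a\|_1$. Hence $\mathrm{OPT}\le m\theta$. We write
$$\Lambda=\ln(m\theta),\qquad b_0=\log(2+\log(m\theta)),\qquad\theta_m=4(1+\ln m)^3.$$
The logarithm $\log$ is binary, $\mathbb N$ includes 0, and all implicit constants are absolute.

### 2.1 Prediction Model

We use the untrusted-advice formulation of Angelopoulos et al. (2020), which puts no restriction on what is predicted.

**Definition 2.1.** For $b\ge1$, a *$b$-bit scheme* is a family of at most $2^b$ online algorithms, each feasible on every instance. A prediction names a member. The scheme is *$\eta$-consistent* if on every instance some member earns at least $\mathrm{OPT}/\eta$. It is *$\gamma$-robust* if on every instance every member earns at least $\mathrm{OPT}/\gamma$.

Members may be taken deterministic, since a randomized algorithm can be replaced by its expected decisions.

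**Definition 2.2.** A scheme is *memoryless* if each member is a fixed map from items to decisions, overridden only to prevent overflow, and a correct prediction never needs the override. An instance has *demand at most $W$* if $\sum_t\max_{(v,a)\in\mathcal X_t}a_j\le W$ for all $j$.

A correct prediction for a memoryless scheme stays correct when the items are reordered.

## 3. Trusted Predictions

We give the lower bounds first, and then an algorithm that matches them.

### 3.1 Lower Bounds

**Theorem 3.1.**

(a) *If $\theta\ge2$ and $0<\epsilon\le1$, every $(1+\epsilon)$-consistent $b$-bit scheme has*
$$b\ge\max\Big\{m\log\frac1{4e\epsilon},\ \log(1+\ln\theta)-1\Big\}.$$

(b) *If $\theta\ge\theta_m$ and $\ell=\ln(m/b)\ge2$, every $b$-bit scheme has consistency at least $\ell-O(\ln\ell)$.*

In (b), each resource sees rising values that stop at a random level. Each of about $\ell$ value scales contributes equally to OPT, and $b$ bits cannot say which resources should wait.

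For one knapsack, the critical value is an optimal dual price of the capacity constraint. The same construction shows that this prediction does not scale to many resources.

**Theorem 3.2.** *Let $\theta\ge2m$ and let $m$ be large. Every online algorithm that is told OPT and the optimal dual prices of the $m$ capacity constraints has ratio at least $\ln m-O(\ln\ln m)$. This holds even if the prices are unique and each item has one option, which uses two resources.*

Both proofs are in Appendix A.4.

### 3.2 An Algorithm with Optimal Prediction Size

**EXP:** *the exponential-price subroutine.* Given initial prices $w\in\mathbb R^m_{>0}$ and a rate $\alpha\in[0,1)$, let
$$\Phi(z)=\sum_jw_j\frac{e^{\alpha z_j}-1}{\alpha},\qquad h(x)=(1-\alpha)\frac{e^{\alpha x}-1}\alpha .$$
For $\alpha=0$ these mean $w\cdot z$ and $x$. At current load $z$, $\mathrm{EXP}(w)$ picks the lexicographically first $(v,a)\in\mathcal X_t$ that maximizes $v-\Phi(z+a)$. It ignores the capacities.

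**RP:** *averaging over randomly rounded prices.* For $q\in\mathbb R^m_+$, write $k\sim q$ for the random vector with independent coordinates $k_j\in\{\lfloor q_j\rfloor,\lceil q_j\rceil\}$ and mean $q$.

> **Algorithm 1: RP**
>
> **Parameters:** $\epsilon\in(0,1)$, $\alpha\in[0,1)$, $\rho\in(1,2]$, $K\ge1$, $\delta>0$.
>
> **Prediction:** a scale $T>0$ and a vector $q\in\mathbb R_+^m$.
>
> 1. For each possible $k\sim q$, simulate $\mathrm{EXP}(w(k))$, where $w_j(k)=\frac{\epsilon T}m\rho^{k_j}$.
> 2. On each item, average the simulated decisions over $k\sim q$ and divide by $K+\delta$.
> 3. Output this decision if it fits. Otherwise reject the item.

The scale $T$ is OPT rounded down to a power of two, which costs $b_0$ bits. The vector $q$ comes from a fixed finite *codebook*.

**Theorem 3.3.**

(a) *For $0<\epsilon\le\frac12$, there is a $(1+\epsilon)$-consistent scheme with $b_0+O(m\log\frac1\epsilon)$ bits.*

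(b) *For $r\ge2$, there is an $(r+O(\ln r))$-consistent scheme with $b_0+O(me^{-r})$ bits. In particular, if $b\ge2b_0$ and $\ell=\ln(m/b)\ge2$, there is a $b$-bit scheme with consistency $\ell+O(\ln\ell)$.*

With Theorem 3.1(a), ratio $1+\epsilon$ therefore takes $\Theta(m\log\frac1\epsilon+\log\log\theta)$ bits whenever $\epsilon\le\frac1{20}$ and $\theta\ge2$. For a suitable $r=\ln m+O(1)$ the codebook is $\{0\}$, so knowing OPT alone matches Theorem 3.2.

For a function $z:\mathbb N^m\to\mathbb R^m$, put $\bar z(q)=\mathbb E_{k\sim q}z(k)$. Call $q$ **balanced** if
$$\bar z_j(q)\le K+\delta\ \text{ for all }j,\qquad \bar z_j(q)\ge K\ \text{ for all }j\in\operatorname{supp}q.$$
In our application, $z(k)$ is the final load of $\mathrm{EXP}(w(k))$. Balance then expresses feasibility and approximate complementary slackness.

**Lemma 3.4 (codebook lemma).** *Fix $m$, an integer $N\ge0$, reals $K,\delta,F>0$, and a positive continuous probability density $\psi$ on $(0,1)$. There is a set $\mathcal Q\subset\mathbb R_+^m$, depending only on these data, that contains a balanced point of every function $z$ with the following properties.*

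1. *For every $y\in[K,K+\delta]^m$, some $q$ has $\bar z(q)\le y$, with equality on $\operatorname{supp}q$.*
2. *Every balanced $q$ has $\sum_j\lceil q_j\rceil\le N$.*
3. *Every balanced $q$ whose nonzero coordinates are not integers satisfies*
$$\sum_{i,j\in\operatorname{supp}q}\Big(\frac{\partial_j\bar z_i(q)}{\psi(q_j-\lfloor q_j\rfloor)}\Big)^2\le F.$$

*If $N=0$, then $\mathcal Q=\{0\}$. Otherwise, with $s=\min\{m,N\}$,*
$$\log|\mathcal Q|=O\Big(\log\binom{m+N}{m}+s\log\Big(2+\frac F{\delta^2s}\Big)\Big).$$

*Proof sketch of Theorem 3.3.* Brouwer's theorem gives property 1, and the primal-dual analysis of EXP gives property 2. Bessel's inequality bounds the derivatives in property 3 by second moments of the loads, however erratically those loads depend on $k$.

Property 1 says that the image of the balanced set is large. Property 3 says that $\bar z$ cannot expand volume by much. So the balanced set itself is large, and a small net hits it for every instance. The full proofs are in Appendices A.2 and A.3. ∎

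### 3.3 Predictions That Do Not Depend on the Order

The correct $q$ above may depend on the arrival order. Setting $\alpha=0$ removes this dependence, at a doubly logarithmic cost per resource.

**Theorem 3.5.** *Let $W\ge16$ and $0<\epsilon\le\frac1{20}$. On instances of demand at most $W$, there is a memoryless $(1+\epsilon)$-consistent scheme with $b_0+O(m\log\frac1\epsilon+m\log\log W)$ bits. If $\theta\ge2$, every such scheme needs $\Omega(m\log\frac1\epsilon+m\log\log W)$ bits.*

The proof is in Appendix A.5.

## 4. Untrusted Predictions

**MIX:** *combining RP with a worst-case algorithm.* Following Daneshvaramoli et al., we run two algorithms in parallel and output a weighted sum of their decisions.

**Theorem 4.1.** *There is an $R$-competitive algorithm without predictions, where $R=\Lambda+O(\ln(\Lambda+2))$. A $c$-consistent $b$-bit scheme yields an $\eta$-consistent, $\gamma$-robust $b$-bit scheme whenever $\eta\le\gamma$ and*
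$$c\Big(\frac1\eta-\frac1\gamma\Big)+\frac R\gamma\le1.\tag{1}$$

*Proof.* The first claim is a standard exponential-price bound, proved in Appendix A.3. Give that algorithm weight $R/\gamma$, and give the predicted member weight $c(1/\eta-1/\gamma)$. By (1), the sum is feasible. The first part always earns at least $\mathrm{OPT}/\gamma$. Under a correct prediction, the second adds at least $(1/\eta-1/\gamma)\mathrm{OPT}$. ∎

### 4.1 The Optimal Three-Way Trade-Off

Call $(\eta,\gamma)$ *achievable* if some $b$-bit scheme is both $\eta$-consistent and $\gamma$-robust.

**Theorem 4.2.** *There is an absolute constant $C$ for which the following holds. Let $\theta\ge\theta_m$, $b\ge2b_0$ and $1\le\eta\le\gamma$.*

(a) *Suppose $\ell=\ln(m/b)\ge C$, and put*
$$\Psi=\frac{\ln(m/b)}\eta+\frac{\ln(b\theta)}\gamma .$$
*Then $(\eta,\gamma)$ is achievable if $\Psi\le1-C\frac{\ln\ell}\ell$, and only if $\Psi\le1+C\frac{\ln\ell}\ell$.*

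(b) *Suppose $b\ge Cm$, and put*
$$\Psi=\frac1\eta+\frac{\ln(m\theta)}\gamma .$$
*Then $(\eta,\gamma)$ is achievable if $\Psi\le1-2^{-b/(Cm)}-C\frac{\ln\Lambda}\Lambda$, and only if $\Psi\le1+\frac C\Lambda$. The necessary condition holds for predictions of any size.*

By (b), once the number of bits per resource is large, even predicting the entire instance cannot improve the worst-case frontier to leading order.

*Proof sketch.* Sufficiency combines Theorems 3.3 and 4.1. For necessity in (a), consistency forces an average load of about $\ell/\eta$ on at least $b$ resources. The adversary then extends the instance and concentrates ever larger values on the most loaded of them. Robustness forces a further load of about $\ln(b\theta)/\gamma$. The full proof is in Appendix A.6. ∎

## 5. From Fractional to Integral Packing

An integral algorithm takes at most one whole option per item. When weights are small, standard randomized rounding (Raghavan & Thompson, 1987) applies with no additional prediction.

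**Theorem 5.1.** *Let $0<\epsilon\le\frac12$, and suppose all weight coordinates are at most $\omega=\epsilon^2/(12\ln(m/\epsilon))$. Every fractional online algorithm can be converted to a feasible randomized integral one that earns at least $(1-\epsilon)^2$ times as much in expectation on every instance.*

*Proof.* Write each decision as a convex combination of options and 0. Independently for each item, draw at most one option, each with $1-\epsilon$ times its coefficient, and take it if it fits. By the Chernoff bound, the earlier draws load a given resource beyond $1-\epsilon/2$ with probability at most $e^{-\epsilon^2/(12\omega)}=\epsilon/m$. These draws are independent of the current one, and $\omega\le\epsilon/2$. So the drawn option fits with probability at least $1-\epsilon$. ∎

With the fractional optimum as benchmark, the lower bounds of Theorems 3.1, 3.2 and 4.2 also transfer, by splitting each item into small equal copies.

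## 6. Conclusion

For a fixed accuracy, online packing needs a constant number of predicted bits per resource, and shorter predictions lose a factor of $\ln(m/b)$. These results are information-theoretic. The codebook is not explicit, and RP may average exponentially many simulations.

An efficient construction remains open, as do the exact ratio at $b=\Theta(m)$ and the integral problem with large weights. We also do not know whether algorithms with memory can use order-independent predictions without the $m\log\log W$ term.

## A. Appendix

### A.1 Related Work

**Dual predictions.** Dual prices are a common prediction in resource allocation (Devanur & Hayes, 2009; An et al., 2024). Ties are known to limit their power (Hsu et al., 2016), and Theorem 3.2 quantifies that limit for online packing. Coester et al. (2026) give a similar negative result for online set cover.

**Techniques.** Exponential prices and logarithmic worst-case ratios go back to Awerbuch et al. (1993) and Buchbinder & Naor (2009). Lemma A.1 is a version of their argument. Converting a success probability into advice, and proving advice lower bounds by a union bound over algorithms, are standard; see Dürr et al. (2016) and Chowdhury (2026). Bounding a set's volume through its image and a Jacobian follows the pattern of the Alexandrov–Bakelman–Pucci estimate. Inequality (6) uses the entropy proof of Chang's inequality by Impagliazzo et al. (2014).

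### A.2 Proof of Lemma 3.4

We use two standard facts (Haussler & Welzl, 1987; Blumer et al., 1989).

- Let $f$ range over a $D$-dimensional vector space of polynomials. Intersections of at most $p$ sets of the form $\{f\ge0\}$ have VC dimension $d=O(Dp\log(2p))$.
- For such a class, any probability measure and any $\beta\in(0,\frac12]$, some set of $O(\frac d\beta\log\frac1\beta)$ points meets every member of measure at least $\beta$. It is called a *$\beta$-net*.

If $N=0$, property 1 supplies a balanced point and property 2 forces it to be 0. So assume $N\ge1$, and put
$$\Xi=\binom{m+N}m,\qquad\beta=\frac1\Xi\Big(2+\frac F{\delta^2s}\Big)^{-s}.$$

**Construction.** Take any nonzero $c\in\mathbb N^m$ with $\|c\|_1\le N$. There are fewer than $\Xi$ such vectors. Let $B=\operatorname{supp}c$, so that $|B|\le s$. The *cell* $\{q:\lceil q\rceil=c\}$ is a translate of $(0,1]^B$. Give it the product measure $\mu_c$ with density $\psi$ in each coordinate.

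On this cell, consider all sets defined by at most $2m$ weak multilinear inequalities. They have VC dimension $O(2^sm\log(2m))$. Fix a $\beta$-net for them under $\mu_c$. Let $\mathcal Q$ be the union of these nets over all $c$, together with $0$. Since $\Xi\ge m+1$, this set has the claimed size.

**Correctness.** Let $z$ have properties 1–3. We may assume that $0$ is not balanced. Let $G_c$ be the set of balanced points in cell $c$. Each $\bar z_j$ is multilinear on the cell, so $G_c$ belongs to the class above. It suffices to find $c$ with $\mu_c(G_c)\ge\beta$.

By properties 1 and 2, every $y\in[K,K+\delta]^m$ satisfies $y_B\in\bar z_B(G_c)$ for one of our cells $c$. Here the subscript $B$ restricts a vector to $B=\operatorname{supp}c$. The sets $\bar z_B(G_c)$ are semialgebraic, hence measurable, and
$$\delta^m\le\sum_c\delta^{m-|B|}\operatorname{vol}\bar z_B(G_c).$$
So some cell, with $|B|=r$, has $\operatorname{vol}\bar z_B(G_c)\ge\delta^r/\Xi$.

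On this cell, let $J$ be the $B\times B$ matrix with entries $\partial_j\bar z_i(q)/\psi(q_j-\lfloor q_j\rfloor)$. Hadamard's inequality, the AM–GM inequality and property 3 give $|\det J|\le(F/r)^{r/2}$ almost everywhere on $G_c$. The area formula, which does not require injectivity, gives
$$\frac{\delta^r}\Xi\le\int_{G_c}|\det D\bar z_B|\,dq=\int_{G_c}|\det J|\,d\mu_c\le\Big(\frac Fr\Big)^{r/2}\mu_c(G_c).$$
For $A>0$, the function $x\mapsto x\log(2+A/x)$ is increasing. As $r\le s$, it follows that $\mu_c(G_c)\ge\beta$. ∎

### A.3 Proofs of Theorems 3.3 and 4.1

**Lemma A.1.** *Let $V$ and $z$ be the final profit and load of $\mathrm{EXP}(w)$, and let $z^*\le\mathbf 1$ be the load of an offline optimum. Then*
$$V\ge\mathrm{OPT}+\sum_jw_j\big(h(z_j)-z_j^*\big).$$

*Proof.* Let $z^t$ be the load after item $t$. Put $p^t=\nabla\Phi(z^t)$ and $p=\nabla\Phi(z)$, so that $p^t\le p$. Let $(v_t^*,a_t^*)$ be the offline decision. First-order optimality over $\mathcal X_t$ gives
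$$v_t-p^t\cdot a_t\ \ge\ v_t^*-p^t\cdot a^*_t\ \ge\ v_t^*-p\cdot a_t^*.$$
By convexity, $p^t\cdot a_t\ge\Phi(z^t)-\Phi(z^{t-1})$. Summing over $t$ gives $V\ge\mathrm{OPT}+\Phi(z)-p\cdot z^*$. The claim follows from $p_jz_j^*\le w_jz_j^*+w_j(e^{\alpha z_j}-1)$. ∎

Fix an instance with $T\le\mathrm{OPT}<2T$. Let $V(k)$ and $z(k)$ be the profit and load of $\mathrm{EXP}(w(k))$, and let $\bar V(q)=\mathbb E_{k\sim q}V(k)$. Assume $h(K)>\rho$, and put
$$\kappa=1-\frac\rho{h(K)},\qquad M=\frac{2(K+\delta)m}{\kappa\epsilon},\qquad N=\Big\lfloor\frac M{(\rho-1)h(K)}\Big\rfloor.$$

**Lemma A.2.** *The function $z$ has properties 1 and 2. If $\alpha>0$, it has property 3 with*
$$\psi(x)=\frac1{\pi\sqrt{x(1-x)}},\qquad F=\frac{2\pi^2M}{\alpha(1-\alpha)}.$$
*For balanced $q$, RP never rejects in step 3 and earns at least $\frac{1-\epsilon}{K+\delta}\mathrm{OPT}$.*

*Proof.* Suppose that $\bar z_j(q)\ge K$ for all $j\in B=\operatorname{supp}q$. Let $w_0=\epsilon T/m$. For $k\sim q$, we have $w_j(k)=w_0$ when $j\notin B$. When $j\in B$,
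$$w_0\rho^{\lceil q_j\rceil-1}\le w_j(k)\le w_0\rho^{\lceil q_j\rceil}.$$
The function $h$ is nonnegative, increasing and convex. For $j\in B$, Jensen's inequality gives $\mathbb Eh(z_j)\ge h(K)$, and so $\mathbb Eh(z_j)-\rho\ge\kappa\,\mathbb Eh(z_j)$. Averaging Lemma A.1 and using $mw_0\le\epsilon\,\mathrm{OPT}$ yields
$$\bar V(q)\ge(1-\epsilon)\mathrm{OPT}+\kappa w_0\sum_{j\in B}\rho^{\lceil q_j\rceil-1}\,\mathbb Eh(z_j).\tag2$$
If $q$ is balanced, then $\bar z(q)/(K+\delta)\le\mathbf1$. The claim about RP follows.

*Property 1.* Fix $y$ and a large integer $Q$. Consider the continuous map $q\mapsto q+\bar z(q)-y$, with each coordinate clipped to $[0,Q]$. By Brouwer's theorem it has a fixed point in $[0,Q]^m$. There, $\bar z_j\ge y_j$ if $q_j>0$, and $\bar z_j\le y_j$ if $q_j<Q$. In particular, (2) applies.

If some $q_j=Q$, then $\bar V(q)\ge\kappa w_0\rho^{Q-1}h(K)$. For large $Q$ this exceeds the total value of all options in the instance, which is impossible. So every $q_j<Q$, and $q$ is as required.

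*Property 2.* For balanced $q$, RP earns $\bar V(q)/(K+\delta)$ and is feasible. Hence $\bar V(q)\le2(K+\delta)T$, and (2) gives
$$\sum_{j\in B}\rho^{\lceil q_j\rceil-1}\,\mathbb Eh(z_j)\le M.\tag3$$
For integers $c\ge1$ we have $\rho^{c-1}\ge1+(c-1)(\rho-1)\ge c(\rho-1)$. Thus $\sum_j\lceil q_j\rceil\le N$.

*Property 3.* Let $\sigma_j=\operatorname{Var}k_j=x_j(1-x_j)$, where $x_j=q_j-\lfloor q_j\rfloor$. Multilinearity gives $\operatorname{Cov}(z_i,k_j)=\sigma_j\partial_j\bar z_i$. The variables $(k_j-q_j)/\sqrt{\sigma_j}$ for $j\in B$ are orthonormal. By Bessel's inequality,
$$\sum_{j\in B}\sigma_j(\partial_j\bar z_i)^2\le\mathbb Ez_i^2.\tag4$$
Sum over $i\in B$, and apply $h(x)\ge\alpha(1-\alpha)x^2/2$ and (3). ∎

**Proof of Theorem 3.3.** Suppose first that $\mathrm{OPT}<1$. Then taking the most valuable option of every item is feasible, and hence optimal. Otherwise, scaling that solution down to maximum load 1 would give a feasible solution of value at least 1.

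The scheme consists of this greedy rule, which rejects on overflow, and of RP for every $q\in\mathcal Q$ and every power of two $T\in[1,m\theta]$. It has at most $2^{b_0}|\mathcal Q|$ members. By Lemmas 3.4 and A.2, it is $\frac{K+\delta}{1-\epsilon}$-consistent.

(a) For $\epsilon\le\frac14$, take $\alpha=\delta=\epsilon$, $\rho=1+\epsilon$ and $K=1+4\epsilon$. Then $h(K)\ge(1-\epsilon)K\ge1+2\epsilon$, so $\kappa\ge\epsilon/2$. Hence $M=O(m/\epsilon^2)$, and both $N$ and $F$ are $O(m/\epsilon^3)$. Since $\binom{m+N}m\le(e(1+N/m))^m$, we get $\log|\mathcal Q|=O(m\log\frac1\epsilon)$. The consistency is $\frac{1+5\epsilon}{1-\epsilon}\le1+8\epsilon$. Now replace $\epsilon$ by $\epsilon/8$.

(b) Take $\epsilon=1/r$, $\alpha=1-1/r$, $\rho=2$, $\delta=1$ and $K=(r+5\ln r)/\alpha$. The consistency is $r+O(\ln r)$. Also $h(K)\ge e^rr^4/2\ge4$, so $\kappa\ge\frac12$. Therefore
$$M=O(mr^2),\qquad F=O(mr^3),\qquad N\le N_0:=C_1me^{-r}/r^2$$
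for an absolute constant $C_1\ge1$.

If $N=0$, then $|\mathcal Q|=1$. Otherwise, use $\binom{m+N}m\le(e(1+m/N))^N$ and $s\le N\le N_0$. By monotonicity,
$$\log|\mathcal Q|=O\Big(N_0\log\Big(e+\frac{em}{N_0}\Big)+N_0\log\Big(2+\frac F{N_0}\Big)\Big)=O(N_0r)=O(me^{-r}).$$
For the last claim, choose $r=\ell+O(1)$ so that this is at most $b/2$. ∎

**The worst-case algorithm of Theorem 4.1.** Run EXP with $w_j=\epsilon=1/(\Lambda+2)$ for all $j$, and with $\alpha=1-\epsilon$. Since $\|z^*\|_1\le\mathrm{OPT}$, Lemma A.1 gives
$$V\ge(1-\epsilon)\mathrm{OPT}+\epsilon\sum_jh(z_j).$$
Let $x=\max_jz_j$. If $x>1$, scaling down shows that $V\le x\,\mathrm{OPT}\le xm\theta$. Hence $(e^{\alpha x}-1)/x\le m\theta/\epsilon^2$.

The left side increases with $x$. It exceeds the right side at $x_0=(\Lambda+3\ln(\Lambda+2)+C_2)/\alpha$, for a large absolute constant $C_2$. Dividing all decisions by $x_0$ therefore gives a feasible algorithm, with ratio $x_0/(1-\epsilon)=\Lambda+O(\ln(\Lambda+2))$. ∎

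### A.4 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1(a).** Fix $y\in[0,1]^m$. First, for each $j$, present an item of value 1 and weight 1 on resource $j$. Then, for each $j$, present an item of value $2y_j$ and weight $y_j$ on resource $j$. We have $\mathrm{OPT}=\sum_j(1+y_j)\le2m$.

A member accepts fractions $x_j$ of the first items, and these do not depend on $y$. It earns at most
$$\sum_j\big(x_j+2\min\{y_j,1-x_j\}\big)=\mathrm{OPT}-\|\mathbf 1-x-y\|_1.$$
So at most $2^b$ balls of $\ell_1$-radius $2\epsilon m$ cover $[0,1]^m$. Each has volume $(4\epsilon m)^m/m!\le(4e\epsilon)^m$, which gives the first bound.

The average of all members is $2^b(1+\epsilon)$-competitive. Even on one resource, no online algorithm has ratio below $1+\ln\theta$ (Zhou et al., 2008). This gives the second bound. ∎

**The random instance.** Let $\ell=\ln(m/b)$ exceed a large absolute constant, and put $\tau=1/\ell$. Call the first $m'=\lfloor m/2\rfloor$ resources *primary*. An *offer* $(j,u)$ is a single-option item with value $u$, weight 1 on primary resource $j$, and no weight on the other primary resources. Its remaining weights are a fixed function of $u$, chosen later.

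Let $u_i=(1+\tau)^i$, and let $H=u_d$ be the largest of these numbers that is at most $\tau^3m'/b$. For each primary $j$, independently draw $X_j\in\{u_0,\dots,u_d\}$ with $\Pr[X_j\ge u_i]=1/u_i$. Put $S_i=\{j:X_j\ge u_i\}$ and $Y=\sum_jX_j$. In round $i=0,\dots,d$, present the offers $(j,u_i)$ for $j\in S_i$.

We have $\mathbb EX_j=1+d\tau/(1+\tau)$. This lies between $(1-\tau)\ln H$ and $1+\ln H$, so
$$m'(\ell-O(\ln\ell))\le\mathbb EY\le m'\ell .$$

**Lemma A.3.** *For any family of at most $2^b$ feasible online algorithms, there is an outcome with $|Y-\mathbb EY|\le m'$ and $|S_d|\ge4b\ell^2$ on which every member satisfies*
$$V\le m'(\bar y+8\tau).\tag5$$
*Here $V$ is the member's profit and $\bar y\le1$ is its average final load on $S_d$.*

*Proof.* Fix a member. Let $V_i$ be its profit after round $i$, and let $y_{j,i}$ be its load on $j$ at that time. Both are determined by $S_0,\dots,S_i$. Define
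$$D_i=V_i-u_i\sum_{j\in S_i}y_{j,i}.$$
Then $D_0=0$, and
$$D_{i+1}-D_i=\sum_{j\in S_i}y_{j,i}\big(u_i-u_{i+1}\mathbf 1[j\in S_{i+1}]\big).$$
Given $S_0,\dots,S_i$, the summands are independent and have mean zero. Each is at most $H$ and has variance at most $\tau u_i^2$.

Let $\lambda=\tau/H$ and $\Gamma=\tau\sum_{i<d}u_i^2|S_i|$. Note that $\Gamma$ does not depend on the member. Using $e^x\le1+x+x^2$ for $x\le1$, one round at a time, gives
$$\mathbb E\exp(\lambda D_d-\lambda^2\Gamma)\le1.$$

Put $\nu=\mathbb E|S_d|=m'/H\ge b\ell^3$. Markov's and Chebyshev's inequalities bound four bad events.

- Some member has $\lambda D_d-\lambda^2\Gamma>3b$ with probability at most $2^be^{-3b}\le\frac1{10}$.
- Since $\mathbb E\Gamma=m'(H-1)$, we have $\Gamma>4m'H$ with probability at most $\frac14$.
- Since $\operatorname{Var}Y\le H\,\mathbb EY\le\tau^2m'^2$, we have $|Y-\mathbb EY|>m'$ with probability at most $\tau^2$.
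- Since $\operatorname{Var}|S_d|\le\nu$, we have $\big||S_d|-\nu\big|>\tau\nu$ with probability at most $\tau$.

Choose an outcome that avoids all four. Then $|S_d|\ge(1-\tau)b\ell^3\ge4b\ell^2$, and every member has $D_d\le3bH/\tau+4\tau m'\le7\tau m'$. Hence
$$V=D_d+H|S_d|\bar y\le7\tau m'+(1+\tau)m'\bar y,$$
which implies (5). ∎

**Proof of Theorem 3.1(b).** The claim is trivial for bounded $\ell$. Otherwise, *pad* each offer $(j,u)$ with weight $(u/\theta-1)_+/(m-m')$ on every nonprimary resource. For $u\ge1$, its unit value is then $\min\{u,\theta\}\in[1,\theta]$. Padded offers on distinct primary resources fit together whenever their total value is at most $\theta m/2$.

On the outcome of Lemma A.3 we have $Y\le m\ell\le\theta m/2$. So $\mathrm{OPT}=Y\ge m'(\ell-O(\ln\ell))$. By (5), no member earns more than $m'(1+8/\ell)$. ∎

**Proof of Theorem 3.2.** Take $b=1$ and $G=\mathbb EY-2m'$. In place of padding, give offer $(j,u)$ weight $u/G$ on resource $m$. Unit values lie in $[\frac12,m]$, so doubling all values would put them in $[1,\theta]$.

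Suppose $Y>G$, and let the capacity vector $c$ be close to $\mathbf 1$. Resource $m$ limits the optimum to $Gc_m$. This value is attained by taking the fraction $Gc_m/Y$ of each offer $(j,X_j)$. Optimal dual prices are supergradients of the optimum as a function of $c$. Thus $\mathrm{OPT}=G$, and the unique optimal price vector is $(0,\dots,0,G)$.

The prediction is therefore the same on all outcomes with $Y>G$. With this prediction fixed, we have a single online algorithm. Make it feasible on the other outcomes by rejecting where necessary. Lemma A.3 gives an outcome with $Y>G$ on which it earns at most $m'(1+8/\ln m)$. Finally, $G\ge m'(\ln m-O(\ln\ln m))$. ∎

### A.5 Proof of Theorem 3.5

**Upper bound.** Use the parameters of Theorem 3.3(a), but with $\alpha=0$. The scheme is then memoryless, and still $N=O(m/\epsilon^3)$. Only property 3 needs a new proof.

Let $q$ be as in that property, and let $i\in B=\operatorname{supp}q$. Then $0\le z_i\le W$ and $1\le\bar z_i\le3$. Reweight the law of $k\sim q$ by the density $z_i(k)/\bar z_i$. The new law has relative entropy at most $\ln W$ with respect to the old one. It shifts the mean of $k_j$ by $\sigma_j\partial_j\bar z_i/\bar z_i$.

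Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives
$$\sum_{j\in B}\sigma_j^2(\partial_j\bar z_i)^2\le\tfrac12\bar z_i^2\ln W\le\tfrac92\ln W.\tag6$$
By (4), we also have $\sum_{j\in B}(\sigma_j/W)(\partial_j\bar z_i)^2\le3$.

Let $g(x)=\max\{x(1-x),\sqrt{x(1-x)/W}\}$ and $Z=\int_0^1dx/g(x)$. Then
$$Z\le2\int_0^{1/W}\sqrt{2W/x}\,dx+2\int_{1/W}^{1/2}\frac2x\,dx=O(\ln W).$$
With $\psi=1/(Zg)$, property 3 holds for $F=mZ^2(\frac92\ln W+3)=O(m\ln^3W)$. Lemma 3.4 gives the claimed size.

**Lower bound.** The instances behind the first bound of Theorem 3.1(a) have demand at most 2. So $b=\Omega(m\log\frac1\epsilon)$.

Next, let $p=\lfloor\log W\rfloor+1$. Present $n_j\in\{1,2,4,\dots,2^{p-1}\}$ identical items of value 1 and weight 1 on each resource $j$. A memoryless member accepts a fixed fraction $x_j$ of each. To serve the instance, it needs $x_jn_j\le1$ for all $j$ and $\sum_jx_jn_j\ge3m/4$.

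So at least $m/2$ coordinates have $x_jn_j\in(\frac12,1]$, and on these $x_j$ determines $n_j$. One member thus serves at most $2^mp^{m/2}$ of the $p^m$ instances. Hence $b\ge\frac m2\log p-m$. Together with the first bound, this proves the claim. ∎

### A.6 Proof of Theorem 4.2

**Sufficiency.** In (a), Theorem 3.3(b) gives $c=\ell+O(\ln\ell)$. We have $\Lambda\ge\ell$ and $\Lambda-\ell=\ln(b\theta)$. So the left side of (1) is at most $(1+O(\frac{\ln\ell}\ell))\Psi$.

In (b), Theorem 3.3(a) gives $c=1+2^{-b/(Cm)}$ for large $C$. The left side of (1) is then at most $(c+O(\frac{\ln\Lambda}\Lambda))\Psi$. In both cases Theorem 4.1 applies.

**Necessity.** All offers below are padded as in Theorem 3.1(b). For an increasing geometric sequence $p_0,\dots,p_D$, summation by parts gives
$$\sum_{i=0}^D\frac{V_i-V_{i-1}}{p_i}=-\frac{V_{-1}}{p_0}+\sum_{i<D}V_i\Big(\frac1{p_i}-\frac1{p_{i+1}}\Big)+\frac{V_D}{p_D}.\tag7$$
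With the endpoints fixed, $\sum_{i<D}p_i(1/p_i-1/p_{i+1})\to\ln(p_D/p_0)$ as $D\to\infty$.

*Part (b).* On one primary resource, offer the values $p_0=1,\dots,p_D=\theta m/2$. Take a member that earns at least $\mathrm{OPT}/\eta$ on this instance. Let $V_i$ be its profit after offer $i$, with $V_{-1}=0$.

Robustness on each prefix gives $V_i\ge p_i/\gamma$, and consistency gives $V_D\ge p_D/\eta$. The left side of (7) is the load on the resource, so it is at most 1. Letting $D\to\infty$,
$$\frac1\eta+\frac{\Lambda-\ln2}\gamma\le1.$$
Thus $\Psi\le1+O(1/\Lambda)$. The size of the scheme was not used.

*Part (a).* Start with the instance from Lemma A.3, and fix a member with profit $V\ge Y/\eta$. By (5), its average load on $S_d$ satisfies
$$\bar y\ge\frac{\ell-O(\ln\ell)}\eta-8\tau.$$
Let $s=|S_d|$ and $P=m\ell^2$. Then $s\le P$ and $V/P\le\tau$. Since $\theta\ge\theta_m$, we also have $P(1+\ln s)\le\theta m/4$. Extend the instance in two stages, starting with the resources in $S_d$.

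1. For $i=s,s-1,\dots,1$, offer value $P/i$ on each of the $i$ remaining resources. Then, if $i>1$, discard one that this member has loaded least.
2. On the last resource, offer $p_1,\dots,p_D$, where $p_0=P$ and $p_D=\theta m/4$.

Let $V_{-1}=V$, let $V_0$ be the profit after stage 1, and let $V_i$ be the profit after offer $p_i$. Each round of stage 1 raises the average load of the remaining resources by that round's profit divided by $P$. Discarding never lowers this average. So the final load on the last resource is at least $\bar y$ plus the left side of (7).

When the profit is $V_i$, for $i\ge0$, an offline solution can take the latest offer on each resource of $S_d$. These offers have total value $P\sum_{j=2}^s\frac1j+p_i\le\theta m/2$, so they fit. Robustness gives
$$V_i\ge\frac1\gamma\Big(P\sum_{j=2}^s\frac1j+p_i\Big).$$
The coefficients of $V_0,\dots,V_D$ on the right side of (7) are positive and sum to $1/P$. Substituting, and letting $D\to\infty$,
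$$1\ \ge\ \bar y-\tau+\frac1\gamma\Big(\sum_{j=1}^s\frac1j+\ln\frac{\theta m}{4P}\Big)\ \ge\ \bar y-\tau+\frac1\gamma\ln\frac{s\theta}{4\ell^2}.$$
Since $s\ge4b\ell^2$, we conclude that
$$\frac{\ell-O(\ln\ell)}\eta+\frac{\ln(b\theta)}\gamma\le1+\frac9\ell .$$
Hence $\Psi\le1+O(\frac{\ln\ell}\ell)$. ∎
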